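# Existence and Uniqueness for Ordinal Interval Calibration with Convex Softmax Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses for ordinal classification are increasingly expected to yield predictions that are both *unimodal* and *calibrated*. We study this requirement at the population level, for convex losses on ordinary softmax logits, $C\ge3$ classes, and label distributions of full support. We first give a convex loss that recovers every unimodal label distribution exactly. For almost every label distribution, its minimizer is unique, unimodal, and calibrated in its confidence and in all its highest-probability intervals. Our main theorem is the converse. Every convex softmax loss that recovers unimodal distributions and has unimodal, interval-calibrated minimizers makes the same prediction almost everywhere, namely unimodal maximum likelihood. No smoothness, symmetry, or separability is assumed. This fixes the accuracy of all such losses. They are Bayes accurate almost everywhere if and only if $C=3$, and their worst-case accuracy loss tends to $1/2$ as $C$ grows. Without convexity, the accuracy loss can be made arbitrarily small.

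## I. Introduction

Ordered labels such as disease grades call for two kinds of reliability. The predicted distribution should have a single peak, and its probabilities should match observed frequencies. Kim, Chung, and Jang [1] named this joint requirement *ordinal calibration*. They proposed to meet it through the loss alone, without a special output layer or a post-hoc stage. Their loss, ORCU, is convex in the logits and has a unimodal minimizer for each single training label. As they note, this per-sample analysis gives no population calibration guarantee.

The population problem is harder because unimodality is not preserved by mixing. A classification head sees the label distribution conditional on its features, and that distribution can be multimodal even if every individual input has a unimodal one. The loss must then choose a unimodal substitute without misreporting its confidence. This raises the question: *can a convex loss produce unimodal, calibrated predictions without biasing distributions that are already unimodal, and how much freedom does its designer have?*

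We answer this question when calibration is required of all highest-probability intervals. Our **key contributions**, for full-support label distributions, are the following. (i) We construct a convex softmax loss that is exact on unimodal distributions and whose minimizer is unimodal and calibrated outside a Lebesgue-null set. (ii) We prove that all convex softmax losses with these properties have the same minimizer almost everywhere. For losses that agree with an analytic function on unimodal logits, calibrated confidence already suffices. (iii) We find the resulting worst-case accuracy loss as $C\to\infty$ and show that convexity causes it. The appendix contains the proofs.

## II. Related Work

### A. Formulations for Unimodal Prediction

Unimodality can be built into the output layer [2], [3], and Ben Razon et al. [4] add a separate calibration stage to such a layer. In statistics, maximum likelihood under order restrictions and its description by pooled averages are classical [5]. The calibration identities in Theorem 1 are its first-order conditions.

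### B. Ordinal Losses without Population Calibration

Soft labels [6] and penalties on adjacent classes [1], [7] encourage unimodality through the loss. Yamasaki [8] showed that penalties anchored at the observed label bias unimodal distributions, and proposed a regularizer that is minimal on all unimodal predictions. Requirement (R) below expresses the same goal. References [1] and [8] are the closest to our work. To our knowledge, neither a population calibration guarantee for a convex loss enforcing unimodality nor a characterization of such losses has been published.

### C. Convex Proper Losses

Our construction uses the standard fact that a convex envelope preserves the minimum of a function [9], and it has the Fenchel–Young form [10]. The uniqueness theorem does not assume that form. Many proper losses are convex under a given link [11], and the classical characterization of the logarithmic score assumes *locality*: only the probability of the observed class is scored [12]. We make no locality assumption.

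## III. A Convex Loss for Ordinal Calibration

### A. Population Requirements

Fix $C\ge3$. Let $\Delta$ be the set of strictly positive probability vectors on $\{1,\dots,C\}$, and write $p(B)=\sum_{k\in B}p_k$. Let $\sigma$ be the softmax map. The unimodal logits and distributions are

$$K=\bigcup_m K_m,\qquad K_m=\{z:z_1\le\dots\le z_m\ge\dots\ge z_C\},\qquad U=\sigma(K).$$

A *mode* is any index of a largest entry. A *softmax loss* is a real-valued function $\ell(z,y)$ that is unchanged when a constant is added to all logits. We identify logit vectors that differ by a constant. The loss is *convex* if it is convex in $z$ for each $y$. For a label distribution $q\in\Delta$, put

$$M(q)=\arg\min_z\sum_y q_y\,\ell(z,y).$$

A prediction $p\in U$ is *confidence-calibrated* for $q$ if $q_m=p_m$ at every mode $m$ of $p$. It is *interval-calibrated* for $q$ if $q(B)=p(B)$ for every highest-probability interval $B=\{k:p_k\ge t\}$. Equivalently, $p$ and $q$ differ only in how they divide mass among classes that $p$ rates equally. Some such allowance is unavoidable when $q\notin U$.

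We study two requirements.

- **(R) Recovery.** $M(q)=\{\log q\}$ for every $q\in U$.
- **(OC) Ordinal calibration.** For a dense set of $q\in\Delta$, there is $z\in M(q)$ such that $\sigma(z)$ is unimodal and interval-calibrated for $q$.

### B. The Envelope Loss

Let $\operatorname{LSE}(z)=\log\sum_ke^{z_k}$. Taking the infimum over finite convex combinations, define

$$A(z)=\inf\Big\{\sum_i\lambda_i\operatorname{LSE}(z^i):\ z=\sum_i\lambda_iz^i,\ z^i\in K\Big\},\qquad \ell_{\rm env}(z,y)=A(z)-z_y .$$

This is cross-entropy plus a nonnegative, label-free penalty $A-\operatorname{LSE}$ that vanishes on $K$. It has no tuning parameter. One point from each cone $K_m$ suffices, so $A(z)$ is the value of a convex program with $O(C^2)$ variables.

The *unimodal maximum likelihood rule* is

$$\Pi(q)=\arg\max_{p\in U}\sum_kq_k\log p_k .$$

**Theorem 1 (Existence).** *The loss $\ell_{\rm env}$ is a convex softmax loss with $M(q)=\operatorname{conv}\log\Pi(q)\ne\emptyset$ for every $q\in\Delta$. Every $p\in\Pi(q)$ is confidence-calibrated and interval-calibrated for $q$, and $\Pi(q)$ is a single point for almost every $q$. In particular, $\ell_{\rm env}$ satisfies (R) and (OC).*

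**Corollary 1 (Any fixed representation).** *Let $\xi(X)$ be a feature map and $q=P(Y=\cdot\mid\xi(X))$. Suppose that, almost surely, $q\in\Delta$ and $\Pi(q)$ is a single point. If the $\ell_{\rm env}$-risk of a sequence of heads tends to the infimum over measurable heads, their predictions converge in probability to $\Pi(q)$. This limit is unimodal and has zero expected calibration error.*

## IV. Results and Analyses

### A. Uniqueness of the Prediction Rule

A multimodal $q$ generally has several unimodal, interval-calibrated substitutes, with different modes. One might expect to choose among them by designing the loss, for instance to favor accuracy or small ordinal error. Our main theorem shows that convexity removes this choice.

**Theorem 2 (Uniqueness).** *Let $\ell$ be a convex softmax loss satisfying (R) and (OC). Then $M(q)=\log\Pi(q)$ for almost every $q\in\Delta$.*

*If each $\ell(\cdot,y)$ agrees on $K$ with a function that is real-analytic on the whole logit space, the same holds with confidence calibration in place of interval calibration in (OC).*

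**Proof mechanism.** Consider a distribution at which the predicted mode jumps. It has two unimodal minimizers, so by convexity the loss of every label is affine on the chord between them. Combined with temperature scaling, this forces loss differences between the affected classes to be proportional to logit differences, as they are for cross-entropy. A descent argument shows that all jumps share one constant of proportionality. Integration over the simplex then shows that the mode jumps exactly where the likelihood dictates.

### B. The Accuracy Cost of Convexity

The *accuracy loss* of a confidence-calibrated prediction $p$ is $\max_kq_k-q_m$, where $m$ is any mode of $p$. By Theorem 2, its essential supremum over $q\in\Delta$ is the same number $r_C$ for every convex softmax loss satisfying (R) and (OC).

**Theorem 3 (Accuracy).**

*(a) $r_3=0$, and $0<r_C\le\frac12-\frac1C$ for $C\ge4$. Moreover, $r_C\to\frac12$ as $C\to\infty$. The rule $\Pi$ loses no accuracy when $q$ is unimodal or some class has probability above $\frac12$.*

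*(b) For every $\varepsilon>0$, some nonconvex softmax loss satisfies (R) and has the following property. For every $q\in\Delta$, minimizers exist, and each is unimodal, is calibrated in both senses, and has accuracy loss at most $\varepsilon$.*

### C. Ablation of the Requirements

Each hypothesis of Theorem 2 is needed. Cross-entropy is convex and satisfies (R) alone. The squared norm of the centered logits is convex and satisfies (OC) alone. Theorem 3(b) covers the removal of convexity.

Strict convexity, which ORCU has [1], is too strong. It makes the minimizer continuous in $q$. Under (R) and (OC), the minimizer would then lie in $\log\Pi(q)$ for every $q$ and commute with reversal of the classes. For a symmetric $q$ with central probabilities below $1/C$, it would have a central mode, contradicting confidence calibration. Some distributions with several minimizers are therefore unavoidable.

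## V. Discussion and Conclusion

Outside a null set of label distributions, a convex softmax loss can be unimodal, interval-calibrated, and exact on unimodal data, and only one prediction rule arises in this way. On multimodal conditionals with four or more classes, that rule can lose accuracy.

These are population statements. We report no experiments and prove no finite-sample guarantee for shared network parameters. It remains open whether confidence calibration alone implies uniqueness without the analyticity assumption.

---

# Appendix

## I. Overview

Sections II, III, and IV prove Theorems 1, 2, and 3. Throughout, $p=\sigma(z)$ and $p'=\sigma(z')$. Products and quotients of vectors are coordinatewise. We write

$$\langle v,w\rangle_p=\sum_kp_kv_kw_k,\qquad F_p(k)=\sum_{j\le k}p_j,\qquad d_k=e_{k+1}-e_k,$$

and call $w$ *centered* if $\langle w,\mathbf 1\rangle_p=0$. We use two standard facts.

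- **Isotonic regression [5].** A nondecreasing vector $p$ is the unique nondecreasing least-squares fit to $q$ if and only if $F_q\ge F_p$, with equality at the last index and wherever $p_k<p_{k+1}$. For nonincreasing fits the inequalities are reversed.
- **Singular sets [9], [13].** A convex function on an open convex subset of $\mathbb R^n$ is differentiable almost everywhere. The points where its subdifferential has dimension at least two have zero Hausdorff measure $\mathcal H^{n-1}$.

## II. Population Theory of the Envelope Loss

*Proof of Theorem 1.* The cone $K$ contains every $e_j$ and $-\mathbf 1$, so its convex hull is $\mathbb R^C$. Jensen's inequality gives $A\ge\operatorname{LSE}$, with equality on $K$. Hence $A$ is finite and convex, and $A(z+c\mathbf1)=A(z)+c$.

Fix $q$ and let $h(z)=\operatorname{LSE}(z)-\langle q,z\rangle$. Modulo constants, $h$ grows at least linearly. It therefore attains its minimum $h_*$ over $K$ on the compact set $Z=\log\Pi(q)$. The risk $A(z)-\langle q,z\rangle$ is at least $h_*$, with equality on $\operatorname{conv}Z$. For each $\delta>0$ there is $\kappa>0$ such that $h-h_*\ge\kappa(\operatorname{dist}(\cdot,Z)-\delta)$ on $K$. Averaging gives

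$$A(z)-\langle q,z\rangle-h_*\ge\kappa\big(\operatorname{dist}(z,\operatorname{conv}Z)-\delta\big).$$

Thus $M(q)=\operatorname{conv}Z$. Each element of $Z$ is a subgradient of the convex function $q\mapsto\max_{p\in U}\langle q,\log p\rangle$, so $Z$ is a single point almost everywhere. Gibbs' inequality gives (R).

Let $z\in Z$ and let $B$ be a highest-probability interval. Then $z+t\mathbf1_B\in K$ for small $|t|$, and stationarity gives $p(B)=q(B)$. If $m$ is a mode, then $z+te_m\in K$ for $t\ge0$, so $p_m\ge q_m$. The set of modes has equal mass under $p$ and $q$, so each of these inequalities is an equality. ∎

*Proof of Corollary 1.* The conditional excess risk tends to zero in mean. Every subsequence therefore has a further subsequence along which it tends to zero almost surely. Along that subsequence, the displayed inequality gives convergence to $\Pi(q)$. Calibration follows from Theorem 1 and the tower property. ∎

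## III. Structural Theory of Convex Ordinal Calibration

Assume that $\ell$ is convex and satisfies (R) and (OC). Define the concave scores and their convex value function by

$$\theta_y(z)=\ell(0,y)-\ell(z,y),\qquad G(q)=\sup_z\langle q,\theta(z)\rangle .$$

Requirement (R) reads

$$\langle p,\theta(z)\rangle>\langle p,\theta(z')\rangle\qquad(z\in K,\ z'\ne z).\tag{1}$$

For nonconstant $w$, let $s_y=\lim_{t\to\infty}\ell(tw,y)/t\in(-\infty,\infty]$. By (R), $\sum_yq_ys_y>0$ on $U$. Letting $q\to e_y$ shows that either some $s_y$ is infinite or all are nonnegative. The sum is therefore positive on all of $\Delta$, and every risk is coercive. By convexity, $M$ is nonempty, is locally bounded, and has a closed graph. Interval calibration passes to limits because level sets can only merge. Hence (OC) holds at every $q$.

Call $z\in M(q)\cap K$, or the corresponding $p$, a *solution* at $q$. Every $q$ has a solution.

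### A. Automatic Regularity

**Lemma 1 (Derivative on unimodal logits).** *There is a continuous matrix field $S$ on $K$ such that, locally uniformly,*

$$\theta(z')=\theta(z)+S(z)(z'-z)+O(|z'-z|^2)\qquad(z,z'\in K).\tag{2}$$

*It satisfies $S\mathbf1=0$ and $p^\top S=0$, and it is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_p$. If $w$ is nonconstant and $z+tw\in K$ for small $t\ge0$, then $S(z)w\ne0$ and $\theta$ is not affine on this segment.*

*Proof.* Since $z$ maximizes $\langle p,\theta\rangle$, there is a matrix $S(z)$ whose rows are supergradients of the $\theta_y$ and which satisfies $p^\top S(z)=0$. Shift invariance gives $S\mathbf1=0$. With $u=z'-z$, concavity gives

$$S(z')u\le\theta(z')-\theta(z)\le S(z)u .$$

The gap between the two bounds is coordinatewise nonnegative, and its $p$-average is $(p'-p)^\top S(z')u=O(|u|^2)$. This proves (2). Each $K_m$ has interior, so (2) determines $S(z)$. Admissible choices of $S$ are locally bounded and closed under limits, so $S$ is continuous.

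On the interior of $U$, the gradient of $G$ is $\theta(\log p)$, and its Hessian on zero-sum vectors is $(v,v')\mapsto\langle S(v/p),v'/p\rangle_p$. This gives self-adjointness and semidefiniteness, which extend to $K$ by continuity.

Along the segment, $a(t)=S(z+tw)w$ is coordinatewise nonincreasing and has zero mean under $\sigma(z+tw)$. If $a(0)=0$, it follows that $a\equiv0$. If $a$ is constant, then $\langle p,\theta\rangle$ is constant on the segment, contradicting (1). ∎

Every $\theta_y$ is affine on a segment along which $\langle q,\theta\rangle$ is constant. Hence $\langle q,\theta\rangle$ has at most one maximizer on any convex subset of $K$. Since $K_m\cup K_{m+1}$ is convex, **the modes of distinct solutions at $q$ differ by at least two.**

### B. Calibration Forces Pooling

Call a tie $z_k=z_{k+1}$ *binding* if $z\in K$ has a mode outside $\{k,k+1\}$.

**Lemma 2 (Binding ties).** *If the tie at $k$ is binding, then $d_k$ is an eigenvector of $S(z)$.*

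*Proof.* Let $z\in K_m$ with $m\notin\{k,k+1\}$. By continuity, we may assume that no other two entries of $z$ are equal. Near $z$, both $K$ and $K_m$ coincide with a half-space whose outward normal is $\nu=\pm d_k$. By Lemma 1, $S=S(z)$ is invertible on centered vectors. Choose a centered $w$ with $Sw=\nu$, and put $q=p(1+\varepsilon w)$.

The derivative of $\langle q,\theta\rangle$ at $z$ in a feasible direction $v$ is

$$\varepsilon\langle w,Sv\rangle_p=\varepsilon p_k\langle\nu,v\rangle\le0 .$$

So $z$ is the unique maximizer on $K_m$. For small $\varepsilon>0$, every solution at $q$ is near $z$, hence lies in $K_m$, hence equals $z$. Interval calibration gives $w_j=0$ for $j\notin\{k,k+1\}$. Since $w$ is centered, it is a multiple of $d_k$. ∎

**The analytic case.** Lemma 2 is the only place where calibration is used. Under confidence calibration, taking limits gives every $q$ a solution that is calibrated at one of its modes, so the proof above still yields $w_m=0$. Extend $S$ analytically. At the points just considered, $w$ is a nonzero multiple of $\operatorname{adj}(S+\mathbf1p^\top)d_k$. For each $m\notin\{k,k+1\}$, the $m$-th coordinate of this analytic vector vanishes on an open subset of the hyperplane $z_k=z_{k+1}$, and hence on all of it. Lemma 2 follows, and the rest of the proof is unchanged.

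For a partition $\pi$ of the classes into intervals, let $T_\pi$ be the space of vectors that are constant on its blocks, and let $P_\pi$ average over blocks. Let $\pi(z)$ be the partition that joins the binding ties of $z$.

For $\pi=\pi(z)$, small moves from $z$ along $T_\pi$ stay in $K$. The binding $d_k$ span the orthogonal complement of $T_\pi$. Lemma 2 and self-adjointness therefore give

$$S(z)T_\pi\subseteq T_\pi,\qquad\theta(z)=\int_0^1S(tz)z\,dt\in T_\pi .\tag{3}$$

**Lemma 3 (Form of the solutions).** *Let $z$ be a solution at $q$, with $\pi=\pi(z)$.*

*(a) $p=P_\pi q$.*

*(b) If $z$ has a unique mode $m$, then $F_q(k)\ge F_p(k)$ for $k\le m$, and $F_q(k)\le F_p(k)$ for $k\ge m-1$.*

*(c) In that case, let $z'$ be another solution, with unique mode $m'>m$ and partition $\pi'$. The finest common coarsening of $\pi$ and $\pi'$ has a block $I\supseteq[m,m']$. Outside $I$, we have $p=p'$ and $\pi=\pi'$. If $m>1$ and $m-1\notin I$, then $p_{m-1}\le(p_m+p_{m+1})/2$.*

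*Proof.* (a) Stationarity gives $\langle q/p-\mathbf1,Sw\rangle_p=0$ for $w\in T_\pi$. By (3) and Lemma 1, $S$ maps the centered part of $T_\pi$ onto itself. Thus $q-p$ sums to zero on every block.

(b) The point $z$ is also a solution at $q^t=p+t(q-p)$ for $0\le t\le1$. Form $\tilde p$ from $q^t$ by nondecreasing regression on $k<m$ and nonincreasing regression on $k>m$. For small $t>0$, $\tilde p$ is unimodal with unique mode $m$.

The residual $q^t-\tilde p$ is a nonnegative combination of the outward normals $\pm d_k$ at the ties of $\tilde p$. By Lemma 2 and semidefiniteness, so is the derivative of $\langle q^t,\theta\rangle$ at $\log\tilde p$. Hence $\log\tilde p$ is the maximizer on $K_m$, and $\tilde p=p$. The isotonic inequalities for $q^t$ give those for $q$.

(c) Suppose that $b\in[m,m'-1]$ ends a block of both partitions. Applied to $p$, parts (a) and (b) give $q_b\ge p_b>p_{b+1}\ge q_{b+1}$. Applied to $p'$, they give $q_b<q_{b+1}$. This contradiction shows that $I$ exists. On each side of $I$, both solutions equal the same isotonic regression of $q$, so they and their partitions agree there.

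If $I$ starts at $m>1$, its first $\pi'$-block $[m,e]$ has $e\ge m+1$. Then, by (b),

$$p_{m-1}=p'_{m-1}\le p'_m=\operatorname{avg}_{[m,e]}q\le\operatorname{avg}_{[m,e]}p\le(p_m+p_{m+1})/2 .\qquad∎$$

### C. Local Rigidity Where the Mode Jumps

A solution $z$ at $q$ is *stable* if it has a unique mode and $P_\rho q\ne p$ for every interval partition $\rho\ne\pi(z)$. Call $q$ a *simple switch* if it has exactly two solutions and both are stable. For any two solutions $z\neq z'$ at $q$, (1) gives

$$\langle q-p,\theta(z)-\theta(z')\rangle<0 .\tag{4}$$

Near a simple switch, the only possible solutions are $P_\pi q$ and $P_{\pi'}q$. By (3), their values are the $C^1$ functions $f(q)=G(P_\pi q)$ and $f'(q)=G(P_{\pi'}q)$, whose gradients are the respective score vectors. By (4), $\{f=f'\}$ is locally a $C^1$ hypersurface, and it consists of simple switches.

The direction $q-p\in\ker P_\pi$ is transversal to this hypersurface. Consequently, **every $x\in T_\pi$ near $z$ is a solution at a simple switch with the same $\pi$, $\pi'$, and $I$.**

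**Lemma 4 (Scores are linear in the logits).** *For each solution $z$ at a simple switch $q$, there is a number $c=c(q,z)$ such that*

$$\theta_i(x)-\theta_j(x)=c\,(x_i-x_j)\qquad(i,j\in I,\ x\in T_\pi\text{ near }z).\tag{5}$$

*Moreover, $S(z)w=cw$ for every centered $w\in T_\pi$ supported on $I$.*

*Proof.* Each $\theta_y$ is affine on $[z,z']$. Let the rows of a matrix $Q$ be supergradients at the midpoint. They are also supergradients at both ends, and $\theta(z)-Qz=\theta(z')-Qz'$. By (2), $Q=S(z)$ on $T_\pi$ and $Q=S(z')$ on $T_{\pi'}$. With $T_0=T_\pi\cap T_{\pi'}$, (3) now gives

$$S(z)w=S(z')w\in T_0\quad(w\in T_0),\qquad\theta(z)-S(z)z\in T_0 .\tag{6}$$

The same inclusions hold at every $x\in T_\pi$ near $z$.

By Lemma 3(c), $V=T_\pi/T_0$ is the space of block-constant vectors on $I$ modulo constants. The first inclusion says that $\theta$ induces a local $C^1$ map $\eta$ from $V$ to $V$. The second is Euler's identity $\eta(x)=D\eta(x)\,x$. Thus $\eta$ is locally homogeneous of degree one, and $R=D\eta(tx)$ does not depend on $t$ for $t$ near $1$.

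Apply self-adjointness of $S(tx)$ to centered vectors in $T_\pi$ supported on $I$. It shows that $R$ is symmetric for the covariance form of $\sigma(tx)$ conditioned on $I$. Index the $\pi$-blocks of $I$ by $a,b$, with sizes $n_a,n_b$, and write $w_{ab}=w_a-w_b$. For all $w,w'\in V$ and all $t$ near $1$,

$$\sum_{a<b}n_an_b\,e^{t(x_a+x_b)}\big[(Rw)_{ab}\,w'_{ab}-w_{ab}\,(Rw')_{ab}\big]=0 .$$

For a dense set of $x$, the sums $x_a+x_b$ are distinct. The exponentials are then linearly independent, so every bracket vanishes. Hence $(Rw)_{ab}=c_{ab}w_{ab}$ for some numbers $c_{ab}$. Additivity of differences over any three blocks makes these numbers equal.

By continuity, $D\eta(x)=c(x)\,\mathrm{Id}$ for all $x$ near $z$, and $\eta(x)=c(x)x$ by Euler's identity. For adjacent blocks $a,b$, the ratio $c(x)=\eta(x)_{ab}/x_{ab}$ therefore has zero derivative. This proves (5).

Finally, $S(z)$ preserves the orthogonal complement of $T_0$ in $T_\pi$. This complement consists of the centered vectors supported on $I$, and it projects isomorphically onto $V$. The last claim follows. ∎

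### D. Normalization at Flat Peaks

**Lemma 5 (Three or more modes).** *After multiplying $\ell$ by a positive constant, the following holds for every $z\in K$ with at least three modes. We have $S(z)w=w$ for each zero-sum $w$ supported on the modes. If $z$ is a solution at $q$, then $q$ is constant on the modes of $z$.*

*Proof.* All ties between modes are binding. Consecutive $d_k$ are not orthogonal, so they share one eigenvalue $\gamma(z)$.

Let $Z_k\subset K$ be the convex set of logits with modes $k-1,k,k+1$ and no other adjacent ties. Fix $z^0\in Z_k$. The direction $e_{k-1}-e_{k+1}$ is feasible there, so $\gamma(z^0)>0$. Take $p$ near $p^0=\sigma(z^0)$ with $p_k=p_{k+1}=p_{k-1}-\alpha$ and $\alpha>0$. Put $q^t=p+td_k$ for $0\le t\le2\alpha$.

Every solution at $q^t$ is near $p^0$, and $q^t\notin U$ for $t>0$. Lemma 3(a) leaves three candidates:

- $p$, which pools $k$ and $k+1$;
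- $p^t$, which pools $k-1$ and $k$;
- $\bar p$, which pools all three classes.

By (1) and (3), $\bar p$ has smaller value than $p$. For $u=p$ and for $u=p^{2\alpha}$, the value at $q^{2\alpha}$ is $G(u)$. Since $\theta(\log\bar p)$ is constant on the three classes, Taylor expansion gives

$$G(u)-G(\bar p)=\Big(\frac{\gamma(z^0)}{2p^0_k}+o(1)\Big)|u-\bar p|^2\qquad\text{as }p\to p^0 .$$

Also $|p^{2\alpha}-\bar p|=\frac52|p-\bar p|$. So $p$ is a solution at $t=0$ but not at $t=2\alpha$.

At the last $t$ for which $p$ is a solution, $p^t\ne p$ is one too, and its only mode must be $k+1$. Each of the two solutions has a single adjacent tie and differs from $q^t$, so this switch is simple. By (5), the ratio $(\theta_{k-1}-\theta_k)/(z_{k-1}-z_k)$ is locally constant, hence constant, on this connected set of $p$. As $\alpha\to0$ with $\bar p$ fixed, the ratio tends to $\gamma(\log\bar p)$.

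Thus $\gamma$ is locally constant on $Z_k$, and so constant on its closure. These closures all contain $0$, and together they cover every $z$ with at least three modes. Rescale $\ell$ so that $\gamma\equiv1$.

For the last claim, let $B$ be the set of modes. For $j\in B$, the direction $w=e_j-\mathbf1_B/|B|$ is feasible. Hence $0\ge\langle q,Sw\rangle=q_j-\operatorname{avg}_Bq$ for every $j\in B$, which forces equality. ∎

Let $\Omega$ be the set of $q$ that have a unique solution, with at most two modes. Let $N$ consist of the points of $\Delta$ that are neither in $\Omega$ nor simple switches. Put $n=C-1$.

**Lemma 6 (Negligible exceptions).** *The set $\Omega$ is open and connected, it has full measure, and the solution $p(q)$ is locally Lipschitz on it. The set $N$ is closed in $\Delta$, and $\mathcal H^{n-1}(N)=0$.*

*Proof.* Near a point with at most two modes, $K$ lies in a single set $K_m\cup K_{m+1}$. So solutions remain unique near any $q\in\Omega$. Thus $\Omega$ is open and $N$ is closed. On $\Omega$, the solution is a continuous selection from finitely many linear maps, so it is locally Lipschitz.

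By (1), the segment from $q\in\Omega$ to $p(q)$ stays in $\Omega$. The set $\Omega\cap U$ lies between the connected set $\sigma\big(\bigcup_m\operatorname{int}(K_m\cup K_{m+1})\big)$ and its closure. Hence $\Omega$ is connected.

Each $q\in N$ falls into one of three cases.

1. *Some solution has at least three modes.* By Lemma 5, $q$ has three equal coordinates. Such $q$ form a set of codimension two.
2. *There are at least three solutions.* Their score vectors are subgradients of $G$. If one were a convex combination of two others up to a constant, pairing with $q$ would make that constant zero, contradicting (1). So $\dim\partial G(q)\ge2$.
3. *There are two solutions, and one of them, $z$, is unstable with at most two modes.* Then $P_\rho q=P_\pi q=p$ for some $\rho\ne\pi$; if $z$ has two modes, obtain $\rho$ by merging them. Both $q$ and $p$ lie in $\Delta\cap\ker(P_\rho-P_\pi)$, which has dimension at most $n-1$. By (4), the restriction of $G$ to this set is not differentiable at $q$.

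Each case gives an $\mathcal H^{n-1}$-null set. Simple switches are points where $G$ is not differentiable, so $\Omega$ has full measure. ∎

In particular, almost every line in any given direction misses $N$.

### E. Global Rigidity

**Lemma 7 (One constant for all switches).** *We have $c(q,z)=1$ at every simple switch.*

*Proof.* Suppose not. The function $\Phi(q)=-\sum_k\log q_k$ is positive and convex, has compact sublevel sets, and strictly decreases under any averaging that changes $q$. Choose $\varepsilon>0$ such that

$$s=\sup\big[\min\{|c(q,z)-1|,1\}-\varepsilon\Phi(q)\big]>0,$$

where the supremum is over simple switches and their solutions. We will find a switch that exceeds $s$.

**Step 1: A limiting switch.** A maximizing sequence has bounded $\Phi$. Pass to a subsequence along which $\pi,\pi',I,m,m'$ are fixed, and the distributions, the two solutions, and the constants converge to $q$, $z$, $z'$, and $c\ne1$. By symmetry, assume $m<m'$. For a class $i$ and an interval $b\not\ni i$, put

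$$v_{i,b}=e_i/p_i-\mathbf1_b/p(b).$$

Let $b$ be the $\pi$-block containing $m'$. By Lemma 4 and continuity, $S(z)v_{m,b}=c\,v_{m,b}$. For any other mode $j$ of $z$, we have $\langle v_{m,b},e_m-e_j\rangle_p>0$. If $z$ had three or more modes, Lemma 5 would therefore force $c=1$.

So $z$ has at most two modes. It follows that $m'$ is not one of them and that $z\ne z'$. By the last inequality of Lemma 3(c), all modes of $z$ lie in $I$. Each is a singleton block of $\pi$, because $\{m\}$ is a block and $z\in T_\pi$. Hence

$$S(z)v_{i,b}=c\,v_{i,b}\qquad\text{for every mode }i\text{ of }z.\tag{7}$$

**Step 2: A nearby switch with smaller $\Phi$.** For small $t>0$, the points $q+t(p-q)$ and $q+t(p'-q)$ have unique solutions $z$ and $z'$. Since $q\notin U$, both $p$ and $p'$ differ from $q$. So $\Phi\le\Phi(q)-2\kappa t$ on the segment joining these points, for a fixed $\kappa>0$. Translate the segment by an arbitrarily small amount so that it misses $N$.

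Fix a ball around $z$ whose closure contains no other solution at $q$. For small $t$, no solution along the segment lies on its boundary. The points with a solution inside the ball, and those with a solution outside it, form two nonempty closed sets that cover the segment. They therefore meet, at a simple switch $\tilde q$. It has a solution $\tilde z$ in the ball, and

$$|\tilde q-q|=O(t),\qquad\Phi(\tilde q)\le\Phi(q)-\kappa t,\qquad\tilde z\to z .$$

**Step 3: The constant changes only to second order.** Along a sequence $t\to0$, fix the partition $\tilde\pi$ and mode $i$ of $\tilde z$, and the mode $j$ of the other solution. Then $P_{\tilde\pi}q=p$, so $z\in T_{\tilde\pi}$ and $\tilde z-z=O(t)$. The class $i$ is a mode of $z$. The class $j$ is not, since $|i-j|\ge2$.

Write $\tilde c=c(\tilde q,\tilde z)$. Expand at $\tilde z$ using (2), and use (5) for both the value and the derivative. This gives

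$$\theta_i(z)-\theta_j(z)=\tilde c\,(z_i-z_j)+O(t^2).$$

So $\tilde c=c^*+O(t^2)$ for a fixed number $c^*$. Let $\tilde b$ be the $\tilde\pi$-block containing $j$. In the limit, Lemma 4 gives $S(z)v_{i,\tilde b}=c^*v_{i,\tilde b}$. Since $\langle v_{i,\tilde b},v_{i,b}\rangle_p\ge1/p_i>0$, (7) forces $c^*=c$.

The objective at $(\tilde q,\tilde z)$ is therefore at least $s+\varepsilon\kappa t-O(t^2)$. This exceeds $s$ for small $t$, a contradiction. ∎

Let $D(z)=\theta(z)-\log\sigma(z)$ be the difference between our score and the logarithmic score.

**Lemma 8 (No jumps).** *The function $q\mapsto D(\log p(q))$ extends continuously from $\Omega$ to $\Delta$. In particular, $D(z)=D(z')$ at every simple switch.*

*Proof.* Let $\omega$ be the derivative of this function. It exists almost everywhere and is locally bounded on $\Delta$.

Near a simple switch, the function equals $D_1(q)=D(\log P_\pi q)$ on one side of the hypersurface and $D_2(q)=D(\log P_{\pi'}q)$ on the other. For zero-sum $v$,

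$$dD_1[v]=(S(z)-\mathrm{Id})(P_\pi v/p).$$

Write $P_\pi v/p=w_0+w_1$, where $w_0$ equals $v(I)/q(I)$ on $I$ and equals $P_\pi v/p$ elsewhere. Then $w_1\in T_\pi$ is centered and supported on $I$. On the hypersurface it contributes nothing, by Lemmas 4 and 7. The vector $w_0\in T_0$ is the same for both solutions. By (6), $dD_1=dD_2$ on the hypersurface.

Thus $D_1-D_2$ is locally constant on the hypersurface. Subtracting that constant on one side gives a Lipschitz function with derivative $\omega$. It follows that $\omega$ is curl-free on $\Delta\setminus N$ in the sense of distributions.

The set $N$ is removable. Given a test function $\varphi$, cover $N\cap\operatorname{supp}\varphi$ by finitely many balls with $\sum_ir_i^{n-1}<\delta$. There is a cutoff $\chi$ that vanishes on these balls, equals one outside the doubled balls, and has $\|\nabla\chi\|_{L^1}=O(\delta)$. Testing against $\chi\varphi$ and letting $\delta\to0$ shows that $\omega$ is curl-free on $\Delta$.

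Since $\Delta$ is convex, $\omega=d\Psi$ for a locally Lipschitz map $\Psi$. The difference $D(\log p(q))-\Psi(q)$ is constant on the connected set $\Omega$, and we absorb that constant into $\Psi$. ∎

*Proof of Theorem 2.* The continuous function $g(q)=G(q)-\langle q,\Psi(q)\rangle$ equals $\langle q,\log p(q)\rangle$ on $\Omega$. We claim that it is convex. For each $\pi$, the function

$$h_\pi(q)=\langle P_\pi q,\log P_\pi q\rangle=\langle q,\log P_\pi q\rangle$$

is smooth and convex, with gradient $\log P_\pi q$.

On $\Omega$, $g$ is a continuous selection from the $h_\pi$, with locally Lipschitz gradient $\log p(q)$. Almost everywhere its Hessian is that of some $h_\pi$. So $g$ is locally convex on $\Omega$.

Near a simple switch, Lemma 8 shows that $h_\pi-h_{\pi'}$ vanishes on $\{f=f'\}$ and has the same nonzero gradient there as $f-f'$. The two differences therefore have the same sign nearby. So $g=\max\{h_\pi,h_{\pi'}\}$ locally, which is convex.

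Thus $g$ is convex along every line that misses $N$, and by continuity it is convex on $\Delta$. Near an interior point $u$ of $U$, it equals the negative entropy. The tangent inequality at $u$ gives

$$\langle q,\log p(q)\rangle=g(q)\ge\langle q,\log u\rangle\qquad(q\in\Omega).$$

Interior points are dense in $U$, so $p(q)\in\Pi(q)$ for every $q\in\Omega$.

Finally, suppose that $G$ is differentiable at $q\in\Omega$. Then all elements of $M(q)$ have the same score vector, so (1) gives $M(q)=\{\log p(q)\}$. This holds almost everywhere, and $\Pi(q)$ is a single point almost everywhere. ∎

## IV. Accuracy Analysis

*Proof of Theorem 3(a).* By Theorem 2, it suffices to study $p\in\Pi(q)$. The claim for unimodal $q$ is immediate.

**Upper bound.** Suppose that $q_j>\frac12$ but $p_j<p_m$, where $m$ is a mode of $p$. Put $u_j=p_m$, and $u_k=\min\{p_k,p_j\}$ for $k\ne j$. Then $u$ is unimodal, its total mass is at most one, and

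$$\langle q,\log u-\log p\rangle\ge(2q_j-1)\log(p_m/p_j)>0 .$$

Normalizing $u$ contradicts the optimality of $p$. So a majority class is always a mode, and no accuracy is lost. Otherwise $\max_kq_k\le\frac12$ and $q_m=p_m\ge1/C$.

**Three classes.** If $q\notin U$, then $q_2<\frac13$, so class 2 is not a mode of $p$. Suppose that $q_1>q_3$. Then $p_1\ge p_3$, since otherwise reversing $p$ would increase the likelihood. So class 1 is a mode, and no accuracy is lost. The case $q_1<q_3$ is symmetric, and the case $q_1=q_3$ is immediate.

**Lower bound.** Let $q^0$ put mass $a$ on class 1 and mass $(1-a)/w$ on each of the last $w$ classes. Every nonincreasing $p$ has log-likelihood at most

$$a\log a+(1-a)\log\frac{1-a}{C-1}.$$

Averaging $q^0$ over its first $C-w$ classes gives a unimodal distribution. Its log-likelihood is strictly larger whenever

$$(1-a)\log\frac{C-1}{w}>a\log(C-w).\tag{8}$$

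This comparison persists for all $q\in\Delta$ near $q^0$, because such $q$ satisfy $q\ge(1-\delta)q^0$ for small $\delta$, while $\log p\le0$. For these $q$, class 1 is not a mode of $\Pi(q)$. Hence (8) implies $r_C\ge a-(1-a)/w$.

For $C\ge4$, we have $(C-1)^2>4(C-2)$. So (8) holds with $w=2$ and $a$ slightly above $\frac13$, which gives $r_C>0$. For any fixed $a<\frac12$, (8) holds with $w=\lceil\log C\rceil$ once $C$ is large. This gives $r_C\to\frac12$. ∎

*Proof of Theorem 3(b).* For $\beta>2$, use the classical power score on unimodal logits:

$$\ell(z,y)=(\beta-1)\sum_kp_k^\beta-\beta p_y^{\beta-1}\quad(z\in K),\qquad\ell(z,y)=\beta\quad(z\notin K).$$

Every point of $K$ has smaller loss than every point outside it. Now maximize

$$\sum_k\big[\beta q_ku_k^{\beta-1}-(\beta-1)u_k^\beta\big]$$

over all nonnegative unimodal vectors $u$, with no constraint on their sum. A maximizer exists by coercivity.

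The contribution of a level set of $u$ increases strictly in its common value up to the average of $q$ on that set, and decreases strictly afterwards. That value can be moved slightly toward the average without breaking unimodality. So every maximizer equals the average of $q$ on each of its level sets. It therefore lies in $U$ and is interval-calibrated, and the maximizers are exactly $\sigma(M(q))$.

Raising a single mode gives confidence calibration, as in Theorem 1. Termwise maximization gives (R).

The optimal value is $\sum_ku_k^\beta$. Let $x=q_j=\max_kq_k$. Comparison with the vector $xe_j$ gives

$$(\max_ku_k)^{\beta-1}\ge\sum_ku_k^\beta\ge x^\beta .$$

The accuracy loss is therefore at most $x-x^{\beta/(\beta-1)}\le1/(e(\beta-1))$, which is below $\varepsilon$ for large $\beta$. ∎
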